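# The number of steps needed for exact retrieval in $q$-state Potts neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hebbian Potts network with $N$ neurons, a fixed number $q\ge2$ of states, and parallel dynamics. The number $M$ of random patterns is at least a power of $N$, and $M\log N/N$ converges to a limit below the critical value $q(q-1)/4$. The input is a stored pattern with random errors and overlap $m_0\ge0$. For every fixed $k$ we determine the threshold for exact retrieval in $k$ steps. For $k\ge2$ it lies at
$$\frac{q^3}{2(q-1)}\frac{m_0^2N}{M}=\log^{(k)}N+b_k+o(1),$$
where $\log^{(k)}$ is the $k$-fold iterated logarithm and $b_k$ is explicit. If the left side stays bounded away from $0$ and $\infty$, retrieval takes $\log^*N+O(1)$ steps.

## 1. Introduction

Kanter's Potts network [9] is an associative memory whose neurons take one of $q$ colours. For $q=2$ it is the Hopfield model. We use the formulation of Löwe and Vermet [12]. Colour $a$ is represented by the vector $e_a-\frac1q\mathbf 1\in\mathbb R^q$, and $S$ is the set of these $q$ vectors. The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $S^N$, and $W_{ij}=\sum_\mu\xi_i^\mu(\xi_j^\mu)^t$. The parallel dynamics $T=(T_i)$ is
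$$T_i(\sigma)=\text{the point of $S$ nearest to }\sum_{j=1}^NW_{ij}\sigma_j .$$
Ties are broken by any deterministic rule that depends only on the site, its colour and this sum.

Let $M=cN/\log N$. It is shown in [12] that a given pattern is a fixed point with high probability if $c<c_q:=q(q-1)/4$, and with vanishing probability if $c>c_q$. For $c<c_q$, a fixed fraction $\varrho<(q-1)/q$ of random errors is corrected in a number of steps that depends on $\varrho$ [12, Theorem 2.6]. The number given by that proof diverges as $\varrho\uparrow(q-1)/q$.

For $q=2$ these results go back to McEliece et al. [13], Loukianova [11], Bovier [6] and Burshtein [7], who also bounds the number of iterations. Komlós and Paturi [10] correct a small fraction of arbitrary errors in $O(\log\log N)$ steps. The evolution of the *fraction* of errors has been studied by Amari and Maginu [1], by Bollé, Vinck and Zagrebnov [3], and by Burshtein [8]. Such results do not say when the last error disappears.

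The constant $c_q$ cannot be improved, but the range of inputs and the number of steps can. We ask:

1. How close to $(q-1)/q$ can $\varrho=\varrho_N$ be, if retrieval has to be exact after $k$ steps?
2. How many steps are needed if the overlap of the input with the pattern is only of the order of the noise?

We answer both questions with matching upper and lower bounds, for fixed $q$ and for $M$ between a power of $N$ and the capacity.

## 2. Results

Throughout, $q\ge2$ and $\nu\in(0,1)$ are fixed, and
$$M\ge N^\nu,\qquad \frac{M\log N}{N}\to c\in[0,c_q).\tag{1}$$
Let $0\le\varrho=\varrho_N\le(q-1)/q$, with $\varrho N$ an integer. The input $y$ is uniform among the configurations at Hamming distance $\varrho N$ from $\xi^1$, independently of the other patterns. Put
$$m_0=\frac{q-1}q-\varrho,\qquad A=\frac{q^3}{2(q-1)}\,\frac{m_0^2N}{M}.$$
For $q=2$ this is $A=(1-2\varrho)^2N/M$. We write w.h.p. for "with probability tending to $1$".

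**Theorem 2.1.** *Assume (1).*

1. *If $\liminf A/\log N>2$, then $T(y)=\xi^1$ w.h.p. If $\limsup A/\log N<2$, then $T(y)\ne\xi^1$ w.h.p.*
2. *Fix $k\ge2$ and let*
$$b_2=\log\frac4{\pi(1-c/c_q)},\qquad b_k=\log\frac2\pi\quad(k\ge3).$$
*If $\liminf(A-\log^{(k)}N)>b_k$, then $T^k(y)=\xi^1$ w.h.p. If $\limsup(A-\log^{(k)}N)<b_k$, then $T^k(y)\ne\xi^1$ w.h.p.*

**Remark 2.2.** For $M=cN/\log N$ and fixed $\varrho$, the positive half of (1) is [12, Theorem 2.4]. Part (2) shows that Theorem 2.6 of [12] always holds with two steps. More precisely, for $k\ge2$ the critical fraction of errors for $k$ steps is
$$\varrho=\frac{q-1}q-\Big(\frac{2(q-1)c}{q^3}\cdot\frac{\log^{(k)}N+b_k+o(1)}{\log N}\Big)^{1/2}.$$

The next theorem answers the second question. Let $\tau$ be the first $t\ge1$ with $T^t(y)=\xi^1$, and let $\log^*x$ be the least $j\ge0$ with $\log^{(j)}x\le1$.

**Theorem 2.3.** *Assume (1) and $\liminf A>0$. There is a constant $C$ such that w.h.p.*
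$$\big|\tau-(\log^*N-\log^*A)\big|\le C .$$

Both theorems come from a scalar recursion. Let $\Gamma$ be a standard normal vector in $\mathbb R^q$. For $\zeta\in\mathbb R^q$ let $I_\theta(\zeta)$ be the smallest index $a$ that maximises $\theta1_{a=1}+\zeta_a$. For $\theta\ge0$ put
$$f(\theta)=\mathbb P(I_\theta(\Gamma)=1)-\tfrac1q,\qquad g(\theta)=\mathbb E\,\Gamma_{I_\theta(\Gamma)},\qquad G(\theta)=\frac{qf(\theta)}{g(\theta)} .$$
Define $\theta_0=\sqrt{2A}$ and $\theta_{t+1}=G(\theta_t)$.

**Theorem 2.4.** *Assume (1) and $\liminf A>0$, and let $s=s_N\ge0$ be any sequence of integers.*

1. *If $\liminf\theta_s^2/\log\log N>2$, then $T^{s+2}(y)=\xi^1$ w.h.p.*
2. *If $\limsup\theta_s^2/\log\log N<2$, then $T^{s+2}(y)\ne\xi^1$ w.h.p.*

**Remarks 2.5.** (1) To our knowledge, the thresholds for $k\ge2$ and Theorem 2.3 are new also for $q=2$. If $A\to0$, we show only that no bounded number of steps suffices.

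(2) For $q=2$, the recursion is the zero-load limit of that of Amari and Maginu [1]. The errors made in one step are aligned with the noise that caused them, so a fraction $p$ of errors creates new noise of size roughly $p$. One step therefore turns $A$ into about $\frac\pi2e^A$, which explains the iterated logarithms.

(3) Estimates that are uniform over all inputs, as in [10] and [12, Lemma 3.2], need order $\log\log N$ steps to remove $N/\log N$ errors. We show instead that the pattern entries at one site are almost independent of the whole trajectory of overlaps (Lemma 3.6). This is a discrete substitute for Bolthausen's Gaussian conditioning [4], and it is proved by switchings in the spirit of McKay [14]. It also replaces the negative association used for the converses in [6, 11, 12].

## 3. Proofs

Write $L=\log N$, $\lambda=\log L$ and $n=M-1$. The letter $C$ denotes constants that may change from line to line, and $N$ is always large. Norms without a subscript are Euclidean.

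We condition on $\xi^1$ and $y$, and rename the colours at each site so that $\xi^1$ has colour $1$ everywhere. The colours of the other patterns at site $j$ form a *row* $x_j\in\Omega=\{1,\dots,q\}^n$. The rows are independent with the uniform law $Q$. For $z\in\Omega$ and a colour $a$, let $z(a)\in\mathbb R^n$ have coordinates $1_{z_\mu=a}-1/q$. For a configuration $\sigma$ put
$$m(\sigma)=\frac1N\sum_j\Big(1_{\sigma_j=1}-\frac1q\Big),\qquad u(\sigma)=\frac1N\sum_jx_j(\sigma_j).$$
Then $T_j(\sigma)$ is a colour $a$ that maximises the *field* $H_a(x_j;m(\sigma),u(\sigma))$, where
$$H_a(z;m,u)=m1_{a=1}+\langle z(a),u\rangle .$$
Let $\sigma^t=T^t(y)$, $m_t=m(\sigma^t)$, $u_t=u(\sigma^t)$ and $u_*=u(\xi^1)$. With $r_0^2=(q-1)M/(q^2N)$ we have $\theta_0=\sqrt q\,m_0/r_0$.

For $w\in\mathbb R^n$ put $|z|_w=\max_a|\langle z(a),w\rangle|$. By Hoeffding's inequality,
$$Q(|z|_w\ge t)\le2q\,e^{-2t^2/\|w\|^2}.\tag{2}$$
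Put $Z^v(z)=(\sqrt q\,\langle z(a),v\rangle)_{a\le q}$. If $\|v\|=1$, this vector has the same covariance as the projection $\Gamma^\circ$ of $\Gamma$ onto $\mathbf 1^\perp$. Call a unit vector $v$ *flat* if $\|v\|_\infty\le N^{-\nu/4}$.

We use the Berry–Esseen theorem of Bentkus [2]. It says that a sum of independent centred vectors $X_\mu\in\mathbb R^d$ with identity covariance gives each convex set its Gaussian probability, up to an error $Cd^{1/4}\sum\mathbb E\|X_\mu\|^3$. Hence, for flat $v$ and convex $K$,
$$|Q(Z^v\in K)-\mathbb P(\Gamma^\circ\in K)|\le CN^{-\nu/4}.\tag{3}$$

We begin with the recursion.

**Lemma 3.1.** *$G$ is continuous, $G(\theta)>\theta$ for $\theta>0$, and as $\theta\to\infty$*
$$g(\theta)\sim\frac{q-1}{\sqrt\pi}e^{-\theta^2/4},\qquad G(\theta)\sim\sqrt\pi\,e^{\theta^2/4}.$$
*Put $A_t=\theta_t^2/2$. If $\theta_0$ is bounded away from $0$, then the increments $\theta_{t+1}-\theta_t$ are bounded away from $0$, and $\log^*A_t=\log^*A+t+O(1)$ uniformly in $t$.*

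*Proof.* Let $\phi$ and $\Phi$ be the normal density and distribution function, and
$$D_1=\int\phi(x-\theta)\phi(x)\Phi(x)^{q-2}dx,\qquad D_2=\int\phi(x)^2\Phi(x-\theta)\Phi(x)^{q-3}dx .$$
Then $f'=(q-1)D_1$, and Gaussian integration by parts gives $g=2(q-1)D_1+(q-1)(q-2)D_2$. Since $\phi/\Phi$ is decreasing, $D_2\le D_1$, so $g\le qf'$.

The function $\Psi(\theta)=\mathbb E\max_a(\theta1_{a=1}+\Gamma_a)$ satisfies $\Psi'=f+1/q$ and $g=\Psi-\theta\Psi'$. Hence $g'=-\theta f'$, and
$$(qf-\theta g)'=qf'-g+\theta^2f'>0\qquad(\theta>0).$$
As $f(0)=0$, this gives $G(\theta)>\theta$. The asymptotics follow from $D_1\sim e^{-\theta^2/4}/(2\sqrt\pi)$, $g(\theta)=\int_\theta^\infty tf'(t)\,dt$ and $qf\to q-1$. The claim about the increments follows by continuity.

Finally, once $A_t$ exceeds a constant we have $e^{A_t}\le A_{t+1}\le e^{A_t+1}-1$. This constant is reached in a bounded number of steps, which proves the last claim. $\square$

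**Lemma 3.2.** *Let $v$ be flat and $1\le\Theta\le3\sqrt L$.*

1. *For $b\ne1$, $Q(Z^v_b-Z^v_1\ge\Theta)\le2e^{-\Theta^2/4}$.*
2. *There is a probability measure $Q'$ on $\Omega$ under which, for every $u$, the variable $\sqrt q\langle z(a),u\rangle$ has variance at most $q\|u\|^2$ and mean*
$$\tfrac\Theta2\langle v,u\rangle(1_{a=2}-1_{a=1})+o(\|u\|).$$
*Moreover, $Q'(B)\ge\frac12$ implies $Q(B)\ge e^{-\Theta^2/4-C\Theta}$.*
3. *Uniformly in $\theta\ge0$, $\ \big\|\mathbb E_Q\,z(I_\theta(Z^v(z)))-g(\theta)v/\sqrt q\big\|\le1/L$.*

*Proof.* Let $w=\Theta\sqrt q\,v/2$ and $U=\langle z(2)-z(1),w\rangle=\frac\Theta2(Z_2^v-Z_1^v)$. Expanding coordinate by coordinate gives $\log\mathbb E_Qe^U=\Theta^2/4+o(1)$. Markov's inequality and symmetry give (1).

Let $Q'$ have density proportional to $e^U$. It is a product measure, with
$$Q'(z_\mu=a)=q^{-1}\big(1+w_\mu(1_{a=2}-1_{a=1})\big)+O(w_\mu^2).$$
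This gives the means and variances. In particular $Q'(U\le\Theta^2/2+C\Theta)\ge\frac34$, and changing the measure back proves (2).

For (3), fix a unit vector $w$. Let $\varphi_a(\zeta)$ be proportional to $\exp(L^4(\theta1_{a=1}+\zeta_a))$, with $\sum_a\varphi_a=1$. It differs from $1_{I_\theta(\zeta)=a}$ by at most $qe^{-L}$, unless two of the numbers $\theta1_{a=1}+\zeta_a$ are within $L^{-3}$ of each other. By (3), such a near tie has probability $O(L^{-3})$. By Cauchy–Schwarz,
$$\mathbb E_Q\langle z(I_\theta(Z^v)),w\rangle=\mathbb E_Q\sum_a\varphi_a(Z^v)\langle z(a),w\rangle+O(L^{-3/2}).$$
Now replace the vectors $(z(a)_\mu)_a$, one $\mu$ at a time, by Gaussian vectors with the same covariance. Taylor's formula bounds the total error by
$$CL^{12}\sum_\mu(|v_\mu|^3+v_\mu^2|w_\mu|)\le CL^{12}N^{-\nu/4}.$$
In the Gaussian model, $\langle z(a),w\rangle$ equals $\langle v,w\rangle\Gamma^\circ_a/\sqrt q$ plus a centred variable independent of $\Gamma^\circ$. Removing the smoothing again gives $\langle v,w\rangle g(\theta)/\sqrt q+O(L^{-3/2})$. $\square$

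**Lemma 3.3.** *W.h.p. both $u=u_0$ and $u=u_*$ satisfy $\|u\|=r_0(1+O(1/L))$ and $\|u\|_\infty\le L/\sqrt N$, and $\langle u_0,u_*\rangle=O((m_0+1/L)r_0^2)$. If $\liminf\theta_0^2/L>4$, there is $\varepsilon>0$ such that w.h.p.*
$$\langle x_i(b)-x_i(1),u_0\rangle\le(1-\varepsilon)m_0\quad\text{for all $i$ and all }b\ne1 .$$

*Proof.* The pairs $\sqrt N(u_{0,\mu},u_{*,\mu})$ are i.i.d., centred and subgaussian, with variances $(q-1)/q^2$ and covariance $m_0/q$. Chebyshev's and Hoeffding's inequalities give the first assertion.

On that event, each vector $u_0-x_i(y_i)/N$ has norm $r_0(1+o(1))$ and a flat direction. This vector is independent of $x_i$, and the removed term contributes at most $M/N=o(m_0)$. Apply Lemma 3.2(1) conditionally on it, with $\Theta^2=(4+\varepsilon')L$ and $\varepsilon'$ small, and sum over $i$ and $b$. $\square$

If $\varrho\to0$, then $\theta_0^2/L\to4c_q/c>4$ (the limit is $\infty$ if $c=0$). Taking $\varrho=0$, we find $\varepsilon_0>0$ such that w.h.p.
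$$\langle x_i(b)-x_i(1),u_*\rangle\le\tfrac{q-1}q-\varepsilon_0\quad\text{for all $i$ and all }b\ne1.\tag{4}$$
In particular, $\xi^1$ is a fixed point w.h.p. Also, if $\varrho\to0$, then $\tau=1$ w.h.p. and all three theorems hold. Passing to subsequences, we assume from now on that $\liminf\varrho>0$. We may then also assume that every colour occurs at least $N/C$ times in $y$.

Part (1) of the next lemma is a version of the main estimate in [10].

**Lemma 3.4.**

1. *With probability at least $1-e^{-\lambda N/L}$, for all $w\in\mathbb R^n$ and all sets $D$ of sites,*
$$\sum_{j\in D}|x_j|_w\le C\sqrt\lambda\,\max(|D|,N/L)\,\|w\|.$$
2. *Let $Y:\Omega\to\mathbb R$ vanish outside a set of measure at most $p\in[L^{-0.9},1]$, and let $\mathbb E_Qe^{3|Y|}\le C$. For every fixed set $J$ of sites, with probability at least $1-e^{-\lambda^2N/L}$,*
$$\Big|\sum_{j\in J}(Y(x_j)-\mathbb E_QY)\Big|\le N\lambda^3\sqrt{p/L}.$$

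*Proof.* (1) It suffices to treat $|D|=d:=\lceil N/L\rceil$ and $w$ in a $\frac12$-net of the unit sphere, of size at most $5^n$. For fixed $D$, $w$, signs and colours $a_j$, the sum $\sum_{j\in D}\pm\langle x_j(a_j),w\rangle$ exceeds $C\sqrt\lambda\,d$ with probability at most $e^{-2C^2\lambda d}$. There are at most $5^n(2qeL)^d$ choices, and $n=O(d)$.

(2) Splitting according to whether $|Y|\le\lambda$ gives $\mathbb E_QY^2e^{|Y|/\lambda}\le e\lambda^2p+C/L\le C\lambda^2p$. Hence
$$\log\mathbb E_Qe^{t(Y-\mathbb E_QY)}\le Ct^2\lambda^2p\qquad(|t|\le1/\lambda).$$
Apply Markov's inequality with $t=\pm(pL)^{-1/2}$. $\square$

Part (1) has two consequences.

- **(U1)** For every $w$, fewer than $N/L$ sites have $|x_j|_w>C\sqrt\lambda\|w\|$.
- **(U2)** If $\sigma$ and $\sigma'$ differ in at most $pN$ sites, where $p\ge1/L$, then $\|u(\sigma)-u(\sigma')\|\le C\sqrt\lambda\,p$.

Let $\mathcal N$ be a maximal $1/L$-separated set of unit vectors with $\|v\|_\infty\le N^{-\nu/3}$. It has at most $(3L)^n=e^{O(\lambda N/L)}$ elements. We always apply Lemma 3.4(2) simultaneously to all $v\in\mathcal N$, to all $w$ in a $\frac12$-net of the sphere, and to polynomially many further choices. The total failure probability is at most $e^{-\lambda N/L}$. Thus $v$ may afterwards be chosen depending on the rows. If $Y$ is linear in $w$, the bound extends to all unit vectors $w$ at the cost of a factor $2$.

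Call $s$ *admissible* if $s\le\sqrt\lambda$ and $\theta_t^2\le2.4\lambda$ for all $t<s$. Put
$$\kappa_0=\frac1{m_0+r_0/\sqrt q},\qquad\kappa_{t+1}=\frac q{g(\theta_t)+qf(\theta_t)},\qquad\delta=\lambda^{4\sqrt\lambda+4}L^{-1/2}=L^{-1/2+o(1)}.$$
The numbers $\kappa_1,\kappa_2,\dots$ are bounded away from $0$ and $\infty$. Call a sequence $(m_t,u_t)_{t\le s}$ *regular*, with direction $v\in\mathcal N$, if for all $t\le s$
$$\Big|\kappa_tm_t-\frac{\theta_t}{1+\theta_t}\Big|+\|\Delta_t\|\le\delta,\qquad\text{where }\Delta_t=\kappa_tu_t-\frac{\sqrt q\,v}{1+\theta_t}.\tag{5}$$
In that case, for every row $z$,
$$\Big|\kappa_tH_a(z;m_t,u_t)-\frac{\theta_t1_{a=1}+Z_a^v(z)}{1+\theta_t}\Big|\le\delta+|z|_{\Delta_t}.\tag{6}$$

**Lemma 3.5.** *Let $s$ be admissible. W.h.p. $(m_t,u_t)_{t\le s}$ is regular, with a direction $v$ within $1/L$ of $u_0/\|u_0\|$. If $\theta_0^2=(2+o(1))\lambda$, then w.h.p. also*
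$$\|u_1-u_*-r_1v\|\le L^{-0.6},\qquad\text{where }r_1=g(\theta_0)/\sqrt q.\tag{7}$$

*Proof.* By Lemma 3.3 such a $v$ exists, and the left side of (5) is $O(1/L)$ for $t=0$. We show by induction that it is at most $\delta_t=\lambda^{4t+4}L^{-1/2}$.

Let $t<s$ and put $\tilde\sigma_j=I_{\theta_t}(Z^v(x_j))$. Apply (6) with $\delta_t$ in place of $\delta$, together with (U1). Apart from $N/L$ sites, $\sigma_j^{t+1}=\tilde\sigma_j$ unless two of the numbers $\theta_t1_{a=1}+Z^v_a(x_j)$ are within $C\lambda\delta_t$ of each other. By (3) and Lemma 3.4(2), this happens at no more than $C\lambda\delta_tN$ sites. So (U2) gives
$$|m_{t+1}-m(\tilde\sigma)|+\|u_{t+1}-u(\tilde\sigma)\|\le C\lambda^{3/2}\delta_t .$$
By (3), Lemma 3.2(3) and Lemma 3.4(2) with $p=1$,
$$|m(\tilde\sigma)-f(\theta_t)|+\|u(\tilde\sigma)-g(\theta_t)v/\sqrt q\|\le C\lambda^3L^{-1/2}.$$
Since $\kappa_{t+1}f(\theta_t)=\theta_{t+1}/(1+\theta_{t+1})$ and $\kappa_{t+1}g(\theta_t)=q/(1+\theta_{t+1})$, the induction step follows.

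For (7), repeat the step $t=0$ with the initial error $O(1/L)$. Then $\sigma^1$ and $\tilde\sigma$ differ in at most $3NL^{-0.9}$ sites, so $\|u_1-u(\tilde\sigma)\|\le C\sqrt\lambda L^{-0.9}$. The summands of
$$u(\tilde\sigma)-u_*=\frac1N\sum_j\big(x_j(\tilde\sigma_j)-x_j(1)\big)$$
vanish outside an event of probability at most $L^{-0.4}$, by Lemma 3.2(1). By Lemma 3.4(2) and Lemma 3.2(3), this vector is within $C\lambda^3L^{-0.7}$ of $r_1v$. $\square$

For the next two lemmas, assume that **$\liminf\theta_0>0$ and $s$ is admissible**. Put $\theta_{-1}=0$, and fix a constant $\gamma\in(0,1]$ with $\theta_t-\theta_{t-1}\ge\gamma$ for all $t\ge0$.

We need many sites whose colours follow a prescribed course and are insensitive to a change of one entry. For $-1\le k\le s$ and a colour $b$, let $h^{k,b}$ be the *history* with
$$h_t^{k,b}=b\quad(0\le t\le k),\qquad h^{k,b}_t=1\quad(k<t\le s+1).$$
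The *centre* of the constant history $1$ is $\zeta=0$. The centre of any other $h^{k,b}$ is
$$\zeta=\tfrac12(\theta_{k-1}+\gamma/2)(e_b-e_1).$$
The following holds for every regular sequence with direction $v$.

> **(W)** Suppose $\|Z^v(z)-\zeta\|_\infty\le\gamma/20$ and $\max_{t\le s}|z|_{\Delta_t}\le3L^{-1/4}$. Then for each $t\le s$, the colour $h^{k,b}_{t+1}$ is the unique maximiser of $H_a(z;m_t,u_t)$.

To see this, consider the numbers $\theta_t1_{a=1}+Z_a^v(z)$. For $t<k$, colour $b$ leads by at least $\gamma/4-\gamma/10$. For $t\ge k$, colour $1$ leads by at least $\theta_t-\theta_{k-1}-0.6\gamma$. For the constant history, colour $1$ leads by at least $\theta_t-\gamma/10$. In each case the lead divided by $1+\theta_t$ is at least $1/(C\sqrt\lambda)$, and (6) applies.

Admissibility gives $p_\zeta:=e^{-\|\zeta\|^2/2}\ge L^{-0.61}$. By (3), for each fixed $\eta>0$,
$$Q(\|Z^v-\zeta\|_\infty\le\eta)=p_\zeta\,e^{O(\sqrt\lambda)}.\tag{8}$$

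Now fix a site $i$ and colours $h=(h_0,\dots,h_s)$ with $h_0=y_i$. In the *pinned dynamics*, site $i$ is given colour $h_t$ at each time $t\le s$, and the other sites are updated as usual. The *record* $R$ of this dynamics consists of:

- $i$ and $h$;
- the colours $\sigma^t_j$ for $j\ne i$ and $t\le s+1$;
- the pairs $(m_t,u_t)_{t\le s}$;
- the vector $d=\frac1N\sum_{j\ne i}\big(x_j(\sigma_j^{s+1})-x_j(1)\big)$.

We call $R$ regular if $(m_t,u_t)_{t\le s}$ is regular. The same letter denotes the event that the record equals $R$.

**Lemma 3.6.** *Fix $\alpha>1$. For large $N$ and all $(i,h)$ there are numbers $\varepsilon_R\ge0$ with $\sum_R\varepsilon_R\le e^{-N/L}$ such that, for every regular $R$ and every $B\subset\Omega$,*
$$\tfrac12Q(B)^\alpha\,\mathbb P(R)-\varepsilon_R\ \le\ \mathbb P(R,\ x_i\in B)\ \le\ 2Q(B)^{1/\alpha}\,\mathbb P(R)+2\varepsilon_R .$$

*Proof.* The idea is to change one entry of $x_i$ and to compensate in a few other rows, so that the record does not change.

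*Step 1: the compensating rows.* For every colour $a$ and every $t\le s$,
$$1_{h_t=a}=1_{a=1}+\sum_{k=0}^s\big(1_{h_t^{k,h_k}=a}-1_{h_t^{k-1,h_k}=a}\big),$$
because only the term $k=t$ can be nonzero. Thus there are $2s+3$ histories $h^{(l)}$ of the above form, and signs $\epsilon_l$, with
$$1_{h_t=a}=\sum_l\epsilon_l1_{h^{(l)}_t=a}\qquad(t\le s).\tag{9}$$
Let $\zeta_l$ be the centre of $h^{(l)}$ and put $p_l=p_{\zeta_l}$. Choose disjoint sets $J_l$ of $\lfloor N/\lambda\rfloor$ sites other than $i$, such that $y_j=h_0^{(l)}$ on $J_l$.

Fix a regular $R$ with direction $v$. Write $w^{[\mu]}$ for the vector $w$ with its $\mu$-th coordinate set to $0$. With $\psi(t)=\min(1,(2-t)_+)$, define
$$\chi_{l,\mu}(z)=\psi\Big(\frac{60}\gamma\big\|Z^{v^{[\mu]}}(z)-\zeta_l\big\|_\infty\Big),\qquad\omega_{l,\mu}(z)=\chi_{l,\mu}(z)\,\psi\Big(L^{1/4}\max_{t\le s}|z|_{\Delta_t^{[\mu]}}\Big).$$
These weights do not depend on $z_\mu$. If $\omega_{l,\mu}(z)>0$, then (W) applies to $z$ whatever the value of $z_\mu$. For $X=(x_j)_{j\ne i}$ put
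$$n_{l,\mu,a}(X)=\sum_{j\in J_l}\omega_{l,\mu}(x_j)1_{x_{j\mu}=a}=\frac{n_{l,\mu}}q+V_{l,a,\mu},$$
where $n_{l,\mu}=\sum_{j\in J_l}\omega_{l,\mu}(x_j)$ and $V_{l,a,\mu}=\sum_{j\in J_l}\omega_{l,\mu}(x_j)\,x_j(a)_\mu$.

*Step 2: the colours are balanced.* We claim that there is a set $\mathcal G$ of arrays $X$, not depending on $R$, with $\mathbb P(X\notin\mathcal G)\le2e^{-\lambda N/L}$, on which
$$n_{l,\mu}\ge Np_lL^{-0.01},\qquad\Big(\sum_\mu V_{l,a,\mu}^2\Big)^{1/2}\le Np_lL^{-0.18}.\tag{10}$$
We let $\mathcal G$ be the event that Lemma 3.4(1), and the two applications of Lemma 3.4(2) below, hold for the rows $j\ne i$.

By (U1), outside a set $D$ of at most $(s+1)N/L$ sites we have $\max_t|x_j|_{\Delta_t}\le C\sqrt\lambda\,\delta$. At these sites $\omega_{l,\mu}=\chi_{l,\mu}$ for all $\mu$. By (8) and Lemma 3.4(2), at least $Np_lL^{-o(1)}$ sites of $J_l$ have $\|Z^v(x_j)-\zeta_l\|_\infty\le\gamma/100$. Discarding those in $D$ gives the first bound.

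For the second bound, let $w$ be a unit vector and
$$Y(z)=\sum_\mu w_\mu\chi_{l,\mu}(z)z(a)_\mu .$$
This function has mean zero, because $\chi_{l,\mu}$ does not depend on $z_\mu$. By (8), it vanishes outside a set of measure at most $p_lL^{0.01}$.

Restoring the $\mu$-th coordinates of $v$ and of the $\Delta_t$ changes $\chi_{l,\mu}$ and $\omega_{l,\mu}$ by at most $C|v_\mu|+L^{1/4}\sum_t|\Delta_{t,\mu}|$. This sequence in $\mu$ has bounded Euclidean norm. By Cauchy–Schwarz, $|Y(z)|\le|z|_w+C$, and the same bound holds with $\omega$ in place of $\chi$. Both parts of Lemma 3.4 now give
$$\Big|\sum_\mu w_\mu V_{l,a,\mu}\Big|\le\Big|\sum_{j\in J_l}Y(x_j)\Big|+2\sum_{j\in D}(|x_j|_w+C)\le2N\lambda^3\sqrt{p_lL^{-0.99}}+\frac{C\lambda N}L .$$
As $p_l\ge L^{-0.61}$, this proves (10).

Define
$$\eta_\mu(X)=\sum_l\frac{2qL^{0.01}}{Np_l}\Big(1+\sum_a|V_{l,a,\mu}|\Big).$$
On $\mathcal G$, (10) gives $n_{l,\mu,a}\ge Np_lL^{-0.01}/(2q)$. Hence, for all colours $a_l\ne a_l'$,
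$$\prod_l\frac{n_{l,\mu,a_l}(X)}{n_{l,\mu,a'_l}(X)+1}\ge1-\eta_\mu(X),\qquad\|\eta(X)\|\le L^{-1/7}.\tag{11}$$

*Step 3: switching.* Let $\mathcal F(z)$ be the set of arrays $X$ that produce the record $R$ when $x_i=z$. Put $F(z)=\mathbb P(X\in\mathcal F(z))$ and
$$\varepsilon_R=N\sum_z\mathbb P(X\in\mathcal F(z)\setminus\mathcal G).$$
Then $\sum_R\varepsilon_R\le2Nq^ne^{-\lambda N/L}\le e^{-N/L}$.

Let $z'$ arise from $z$ by changing the $\mu$-th entry from $a$ to $a'$. Put $(a_l,a_l')=(a',a)$ if $\epsilon_l=1$, and $(a_l,a_l')=(a,a')$ otherwise. A *switching* of $X$ picks, for each $l$, one site $j_l\in J_l$ with $x_{j_l\mu}=a_l$, and changes this entry to $a_l'$. Its weight is $\prod_l\omega_{l,\mu}(x_{j_l})$.

A switching of positive weight maps $X\in\mathcal F(z)$ to some $X'\in\mathcal F(z')$. We check this by induction on $t$.

- If the two runs have the same configuration at time $t\le s$, then they have the same $u_t$, because the changes cancel by (9).
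- The unchanged rows then see the same fields, and so take the same colours at time $t+1$.
- By (W), site $j_l$ takes colour $h^{(l)}_{t+1}$ in both runs.

The vector $d$ is also unchanged, since $h_{s+1}^{(l)}=1$.

The switchings out of $X$ have total weight $\prod_ln_{l,\mu,a_l}(X)$. Those into $X'$ have total weight $\prod_ln_{l,\mu,a_l'}(X')$, which is at most $\prod_l(n_{l,\mu,a_l'}(X)+1)$ for every $X$ that leads to $X'$. Double counting and (11) give
$$F(z')\ge\mathbb E\big[1-\eta_\mu(X);\ X\in\mathcal F(z)\cap\mathcal G\big].$$
Let $\tilde F=F+\varepsilon_R$. Wherever $\tilde F(z)>0$, it follows that
$$\tilde F(z')\ge(1-\bar\eta_\mu(z))\tilde F(z),\qquad\bar\eta_\mu(z)=\frac1N+\frac{\mathbb E[\eta_\mu(X);X\in\mathcal F(z)\cap\mathcal G]}{\tilde F(z)}.\tag{12}$$
By Minkowski's inequality, $\|\bar\eta(z)\|\le2L^{-1/7}$. In particular, either $\tilde F$ vanishes identically, in which case there is nothing to prove, or it is positive everywhere.

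*Step 4: conclusion.* Fix a real number $\beta$ and let $\varphi=\tilde F^\beta$. Let $z^\mu$ be $z$ with its $\mu$-th entry resampled. The Efron–Stein inequality [5, Theorem 3.1], symmetry and (12) give
$$\operatorname{Var}_Q\varphi\le\sum_\mu\mathbb E\big[(\varphi(z)-\varphi(z^\mu))^2;\ \tilde F(z^\mu)<\tilde F(z)\big]\le C_\beta L^{-2/7}\,\mathbb E_Q\varphi^2 .$$
So both $\tilde F^\beta/\mathbb E_Q\tilde F^\beta$ and $\tilde F/\mathbb E_Q\tilde F$ tend to $1$ in $Q$-probability. Therefore
$$\mathbb E_Q\tilde F^\beta=(1+o(1))(\mathbb E_Q\tilde F)^\beta,$$
uniformly in $R$. Hölder's inequality with $\beta=\alpha/(\alpha-1)$ and with $\beta=-1/(\alpha-1)$ yields
$$\tfrac12Q(B)^\alpha\,\mathbb E_Q\tilde F\le\mathbb E_Q[\tilde F1_B]\le2Q(B)^{1/\alpha}\,\mathbb E_Q\tilde F .$$
Since $\mathbb E_Q[F1_B]=\mathbb P(R,x_i\in B)$ and $\mathbb E_Q\tilde F=\mathbb P(R)+\varepsilon_R$, the lemma follows. $\square$

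If $h$ is the actual history of site $i$, the pinned dynamics coincides with the true one. Denote the resulting record by $R_i$.

**Lemma 3.7.** *Fix $\varepsilon>0$.*

1. *For each record $R$, let $B(R)\subset\Omega$ satisfy $Q(B(R))\le N^{-1-\varepsilon}$. Then w.h.p. $x_i\notin B(R_i)$ for all $i$.*
2. *Let $B_2$ be the set of rows $z$ for which colour $2$ is the unique maximiser of $H_a(z;m_t,u_t)$ for every $t\le s$. If $Q(B_2)\ge N^{-1+\varepsilon}$ w.h.p., then $\sigma^{s+1}\ne\xi^1$ w.h.p.*

*Proof.* (1) By Lemma 3.5, all the $R_i$ are regular w.h.p. Sum the upper bound of Lemma 3.6 over $i$, $h$ and regular $R$. The total is at most $2Nq^{s+1}(N^{-(1+\varepsilon)/\alpha}+e^{-N/L})$, which tends to $0$ for $\alpha<1+\varepsilon$.

(2) For each $i$ with $y_i=2$, pin site $i$ to $h=(2,\dots,2)$. Let $E_i$ be the event that the record is regular, that the set $B_2$ computed from it has measure at least $N^{-1+\varepsilon}$, and that $\sigma_j^{s+1}=1$ for all $j\ne i$. This event is determined by the record.

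On $E_i\cap\{x_i\in B_2\}$, the pinned dynamics is the true one, and $i$ is the only wrong site at time $s+1$. These events are therefore disjoint for different $i$. The lower bound of Lemma 3.6 gives
$$\sum_i\mathbb P(E_i)\le3N^{(1-\varepsilon)\alpha}.$$

On the other hand, apply (W) to the history $h^{s,2}$. By (8), Lemma 3.4(2) and (U1), w.h.p. at least $N/L$ sites have colour $2$ at all times $0,\dots,s$ in the true dynamics. If moreover $\sigma^{s+1}=\xi^1$, then outside an event of probability $o(1)$ the event $E_i$ occurs for each of these sites. Markov's inequality gives
$$\mathbb P(\sigma^{s+1}=\xi^1)\le3LN^{(1-\varepsilon)\alpha-1}+o(1).$$
This tends to $0$ when $\alpha$ is close to $1$. $\square$

We can now prove the theorems.

*Proof of Theorem 2.4.* (1) Let $\theta_s^2\ge(2+\varepsilon)\lambda$ with $0<\varepsilon\le0.4$. Since $\xi^1$ is a fixed point w.h.p., we may take $s$ minimal with this property. By Lemma 3.1, $s\le\log^*N+C$, so $s$ is admissible.

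By Lemma 3.5, (6) and (U1), apart from $N/L$ sites, $\sigma_j^{s+1}\ne1$ implies
$$\max_b\big(Z_b^v(x_j)-Z_1^v(x_j)\big)\ge(1-o(1))\theta_s\ge\sqrt{(2+0.9\varepsilon)\lambda}.$$
By Lemma 3.2(1) and Lemma 3.4(2), w.h.p. there are at most $3NL^{-1/2-\varepsilon/5}$ wrong sites at time $s+1$. Hence $m_{s+1}=\frac{q-1}q-o(1)$. By (U2), the vector $d$ of every record $R_i$ satisfies $\|d\|\le L^{-1/2-\varepsilon/6}$.

For records with this property put $B(R)=\{z:|z|_d>L^{-\varepsilon/12}\}$, and put $B(R)=\emptyset$ for the others. By (2), $Q(B(R))\le2q\exp(-2L^{1+\varepsilon/6})$. Lemma 3.7(1) shows that w.h.p. $|x_i|_d\le L^{-\varepsilon/12}$ for all $i$. Finally,
$$u_{s+1}=u_*+d+\frac{x_i(\sigma_i^{s+1})-x_i(1)}N,$$
and the last term changes the fields by $O(M/N)$. By (4), colour $1$ leads by $\varepsilon_0-o(1)$ at every site, so $\sigma^{s+2}=\xi^1$.

(2) Let $\theta_s^2\le(2-\varepsilon)\lambda$. Then $s+1$ is admissible, and $\theta_{s+1}\le CL^{1/2-\varepsilon/4}$ by Lemma 3.1. We verify the hypothesis of Lemma 3.7(2) for $s+1$.

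Let $v$ be the direction from Lemma 3.5, and take $Q'$ from Lemma 3.2(2) with $\Theta=\sqrt L$. By Chebyshev's inequality, with $Q'$-probability $1-o(1)$,
$$\big\|Z^v-\tfrac\Theta2(e_2-e_1)\big\|_\infty\le\lambda,\qquad\max_{t\le s+1}|z|_{\Delta_t}\le2\Theta\delta .$$
For such rows, colour $2$ leads in the main term of (6) by at least $\Theta/(3+3\theta_t)$. This is much larger than $\Theta\delta$, because $\delta\theta_{s+1}\to0$. So $Q'(B_2)\to1$, and $Q(B_2)\ge N^{-1/4-o(1)}$. $\square$

*Proof of Theorem 2.3.* Let $s\ge0$ be minimal with $\theta_s^2\ge4\lambda$. By Lemma 3.1 and $A\le N$, we have $s=\log^*N-\log^*A+O(1)$. Theorem 2.4(1) gives $\tau\le s+2$ w.h.p. If $s\ge2$, then $\theta_{s-2}^2=O(\log\lambda)$, so $\sigma^s\ne\xi^1$ w.h.p. by Theorem 2.4(2). As $\xi^1$ is a fixed point w.h.p., this means $\tau>s$. $\square$

*Proof of Theorem 2.1.* Passing to a subsequence, we may assume that $A$ is bounded or tends to infinity.

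If $A$ is bounded, then so are $\theta_0,\dots,\theta_k$. Lemma 3.5 with $s=k$ gives $m_k=f(\theta_{k-1})+o(1)$ w.h.p. This stays bounded away from $(q-1)/q$, so $\sigma^k\ne\xi^1$. From now on let $A\to\infty$.

*The case $k=1$.* The positive half is Lemma 3.3. For the negative half, let $\theta_0^2\le(4-2\varepsilon)L$. Apply Lemma 3.2(2) with the flat vector $v=u_0/\|u_0\|$ and $\Theta^2=(4-\varepsilon)L$. The fields are proportional to $(1+o(1))\theta_01_{a=1}+Z_a^v$, and under $Q'$ the vector $Z^v$ is within $o(\Theta)$ of $\frac\Theta2(e_2-e_1)$ with probability $1-o(1)$. So $Q'(B_2)\to1$ and $Q(B_2)\ge N^{-1+\varepsilon/4-o(1)}$. Now apply Lemma 3.7(2) with $s=0$.

*The case $k\ge3$.* By Lemma 3.1, $A_{t+1}=(1+o(1))\frac\pi2e^{A_t}$. If $A\ge\log^{(k)}N+\log\frac2\pi+\varepsilon$, then $A_1\ge e^{\varepsilon/2}\log^{(k-1)}N$, and by iteration $A_{k-2}\ge e^{\varepsilon/2}\lambda$. In the same way, $A\le\log^{(k)}N+\log\frac2\pi-\varepsilon$ implies $A_{k-2}\le e^{-\varepsilon/2}\lambda$. Apply Theorem 2.4 with $s=k-2$.

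*The case $k=2$.* By Theorem 2.4 with $s=0$, we may assume $A/\lambda\to1$. Then $s=1$ is admissible, $m_0\to0$, $r_1=L^{-1/2+o(1)}$, and w.h.p. $m_1\to(q-1)/q$. Put $\bar u=u_*+r_1v$. By Lemmas 3.3 and 3.5, w.h.p. $\langle u_*,v\rangle=o(r_0)$, and hence
$$\|\bar u\|^2=(1+o(1))(r_0^2+r_1^2),\qquad\|u_1-\bar u\|\le L^{-0.6}=o(\|\bar u\|).$$
The vector $v'=\bar u/\|\bar u\|$ is flat. With $\theta'=\sqrt q\,m_1/\|\bar u\|$, Lemma 3.1 gives
$$\frac{4L}{\theta'^2}=(1+o(1))\Big(\frac c{c_q}+\frac4\pi e^{-(A-\lambda)}\Big)+o(1).\tag{13}$$
The bracket equals $1$ exactly when $A-\lambda=b_2$.

Suppose first that $\liminf(A-\lambda)>b_2$. Then $\theta'^2\ge(4+\varepsilon)L$ for some $\varepsilon\in(0,1)$. Let $\eta>0$ be small. If colour $1$ is not the unique maximiser of $H_a(z;m_1,u_1)$, then either $Z^{v'}_b-Z^{v'}_1\ge(1-\eta)\theta'$ for some $b$, or $|z|_{u_1-\bar u}\ge\eta m_1/2$. By Lemma 3.2(1) and (2), these rows have measure at most $N^{-1-\varepsilon/10}$. The set of rows for which colour $1$ is not the unique maximiser depends only on $(m_1,u_1)$, and hence only on the record. Lemma 3.7(1) gives $\sigma^2=\xi^1$ w.h.p.

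Suppose now that $\limsup(A-\lambda)<b_2$. Then $\theta'^2\le(4-2\varepsilon)L$ for some $\varepsilon>0$. Moreover $r_1\ge L^{-1/2}/C\ge r_0/C$, so $\langle v',u_0\rangle\ge\|u_0\|/C$. Apply Lemma 3.2(2) with $v'$ and $\Theta^2=(4-\varepsilon)L$. With $Q'$-probability $1-o(1)$, the fields at times $0$ and $1$ are positive multiples of
$$\theta_01_{a=1}+\frac\Theta2\frac{\langle v',u_0\rangle}{\|u_0\|}(1_{a=2}-1_{a=1})+o(\Theta)\qquad\text{and}\qquad\theta'1_{a=1}+\frac\Theta2(1_{a=2}-1_{a=1})+o(\Theta),$$
respectively. Since $\theta_0=o(\Theta)$ and $\theta'/\Theta$ is bounded away from $1$ from below, colour $2$ is the unique maximiser at both times. Thus $Q(B_2)\ge N^{-1+\varepsilon/4-o(1)}$, and Lemma 3.7(2) gives $\sigma^2\ne\xi^1$ w.h.p. $\square$
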